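# Consistency of the AIC and of its conditional-likelihood version in log-concave exponential families of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Akaike's information criterion (AIC) can be consistent in multivariate linear models whose dimension is proportional to the sample size. We study this phenomenon in every natural exponential family generated by a log-concave density. We assume a bounded number of affine candidate models, of which the underspecified ones are sufficiently separated from the truth. Let $n$ be the sample size, $d$ the total number of parameters, and $r\to\infty$ the smallest number of superfluous parameters in a model strictly containing the true one. The AIC is consistent if $nr/d\to\infty$, and it can be inconsistent if $nr/d\le 1/8$. When $r$ is proportional to $d$, a bounded sample size suffices. The factor $d/r$ comes from nuisance parameters, and conditioning removes it. If the codimension of the true model is $O(r)$, the AIC computed from conditional likelihoods is consistent once $n$ exceeds a multiple of $\log d$, or a constant when a certain Fisher information is bounded. For normal multivariate linear models, this gives consistent joint selection of variables and of arbitrary linear structure in the precision matrix, with dimension a small proportion of the sample size. The proofs use entropy inequalities and the recently proved Kannan–Lovász–Simonovits conjecture.

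**MSC 2020 subject classifications:** Primary 62F12; secondary 62J05, 62B10.

**Keywords and phrases:** AIC, conditional likelihood, high-dimensional asymptotic framework, log-concavity, nuisance parameter, selection probability.

## 1. Introduction

Let $f$ be a log-concave probability density on $\mathbb R^d$, and consider the exponential family
$$f_\theta(x)=\exp\{\theta'x-\psi(\theta)\}f(x),\qquad \theta\in\Theta=\{\theta:\psi(\theta)<\infty\},\tag{1.1}$$
where $\psi(\theta)=\log\int e^{\theta'x}f(x)\,dx$. We observe independent vectors $x_1,\dots,x_n$ from $f_{\theta_*}$. A candidate model $j$ is a nonempty set
$$\Theta_j=\Theta\cap(a_j+\mathcal E_j),\tag{1.2}$$
where $\mathcal E_j$ is a linear subspace of dimension $d_j$. The coordinates of an observation may be dependent. Examples include normal location models truncated to a convex set, and gamma models with known shapes at least one.

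Akaike's information criterion (AIC) [1] is inconsistent when $d$ is fixed. Stone [23] noticed that this can change when the number of parameters grows. Yanagihara, Wakaki and Fujikoshi [26] treated variable selection in the normal linear model with $N$ observations, $p\to\infty$ responses and $k$ explanatory variables. For fixed $k$ and strong signals, they proved that the AIC is consistent when the limit of $p/N$ is below about $0.797$, and that its bias-corrected version is consistent for every limit below one. Bai, Fujikoshi and Hu [4] allowed nonnormal errors and large $k$. These proofs rest on Wishart distributions or random matrix theory, so they do not show how far the phenomenon extends beyond that problem.

Our starting point is the standing assumption $N-p-k-1>0$ of [26]. Apart from the case of equality, it is exactly the condition that the sufficient statistic have a log-concave density. That statistic is in fact distributed as a sum of about $N/(p+k+1)$ independent log-concave vectors. Hence the regime in which $p/N$ has a positive limit is an instance of (1.1) with $d\to\infty$ and $n$ bounded. This suggests the following framework:

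- An unrestricted-dimension (UD) asymptotic framework: $d\to\infty$, while $n\ge2$, $f$, $\theta_*$ and the candidate models vary in any manner. In particular, $n$ may stay bounded.

General expansions of the likelihood ratio, such as those in [2, 19, 22], are not designed for this framework. For example, Portnoy's chi-square approximation [19] assumes $d^{3/2}/n\to0$. More precise results are available for particular normal hypotheses [15] and for logistic regression with Gaussian covariates [24].

We prove two inequalities that hold throughout the class (1.1) with universal constants. Consider a correct model of codimension $r$.

1. For every $n\ge2$, its likelihood ratio statistic is $r+O_p(\sqrt r+d/n)$.
2. For $n\ge C\eta^{-2}\log(2+d)$, its conditional likelihood ratio statistic is within $\eta r$ of $r$, except with probability $O(\eta^{-4}r^{-1})$. The logarithm can be dropped when a certain Fisher information is bounded.

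Under separation conditions on the underspecified models, the first inequality and a matching example show that the critical sample size of the AIC has order $d/r$. The second shows that conditioning reduces it to order at most $\log d$.

The damage done by nuisance parameters was discovered by Neyman and Scott [18], and conditioning is a classical remedy [3]; see also [21]. Those works concern independent strata and a parameter of interest of fixed dimension. We assume neither.

Section 2 introduces the criteria, and Section 3 states the main results. Section 4 applies them to multivariate linear models, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Preliminaries

The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. A hypothesis containing $C$ means that the statement holds for a sufficiently large universal $C$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Hilbert–Schmidt and operator norms.

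Let $s_m=x_1+\dots+x_m$ and $\ell(\theta)=\theta's_n-n\psi(\theta)$. Define
$$W_j=2\Big\{\sup_{\Theta_j}\ell-\ell(\theta_*)\Big\},\qquad W=2\Big\{\sup_{\Theta}\ell-\ell(\theta_*)\Big\}.$$
The information criterion with penalty $m(j)$ is
$$\mathrm{IC}_m(j)=-2\sup_{\Theta_j}\ell+m(j).\tag{2.1}$$
The AIC has $m(j)=2d_j$.

Let $\mathcal J$ be the set of candidate models. The overspecified models form $\mathcal J_+=\{j\in\mathcal J:\theta_*\in\Theta_j\}$, and the underspecified models form $\mathcal J_-=\mathcal J\setminus\mathcal J_+$.

**Assumption 1.** The number of candidate models is bounded. The set $\mathcal J_+$ has at least two elements, and one of them, the true model $j_*$, is strictly contained in all the others.

We put
$$d_*=d_{j_*},\qquad r_j=d_j-d_*,\qquad r=\min_{j\in\mathcal J_+\setminus\{j_*\}}r_j,\qquad q_j=d-d_j .$$
A criterion is consistent if $j_*$ is its unique minimizer with probability tending to one.

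Up to a term free of $j$, the AIC is the deviance $W-W_j$ plus $2d_j$. We now replace the deviance by its conditional counterpart. Let $T_j$ be the orthogonal projection of $s_n$ on $\mathcal E_j$. The law of $s_n$ given $T_j$ is the same for all $\theta\in\Theta_j$. Denote its density by $p_j(\cdot\mid T_j)$ and its expectation by $E_j$. Define
$$D_j=2\sup_{\lambda\in\mathbb R^d}\big\{\lambda's_n-\log E_j[e^{\lambda's_n}\mid T_j]\big\},\qquad \mathrm{AIC}_{\rm cl}(j)=D_j+2d_j.\tag{2.2}$$
Thus $D_j$ is the conditional likelihood ratio statistic of model $j$. It involves no unknown parameter.

Separation from the truth is measured by Rényi divergences of order $1/2$ for the whole sample:
$$\delta_j=\inf_{\theta\in\Theta_j}\Big(-2n\log\int\sqrt{f_\theta f_{\theta_*}}\Big),\qquad \delta_j^{\rm c}=-2\log E\sqrt{\frac{p_j(s_n\mid T_j)}{p_*(s_n\mid T_j)}},$$
where $p_*$ is the true conditional density. We also write $\mathrm{KL}_j=n\inf_{\Theta_j}\mathrm{KL}(f_{\theta_*}\|f_\theta)$, where KL is the Kullback–Leibler divergence.

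Finally, for a random vector $y$ with density $e^{-V}$, let $\mathcal I(y)=E[\nabla V(y)\nabla V(y)']$ be its Fisher information matrix for location. With $\Sigma_x=\mathrm{Cov}(x_1)$, set
$$\kappa=\|\Sigma_x^{1/2}\mathcal I(s_3)\Sigma_x^{1/2}\|_{\rm op},\qquad b=\log(2+\min\{\kappa,d\}).$$
We allow $\kappa=\infty$. In every case $b\le\log(2+d)$.

## 3. Main results

We begin with an expansion that needs no relation between $n$ and $d$ (the proof is in Appendix A.2). Let $z=(n\Sigma_x)^{-1/2}(s_n-Es_n)$.

**Theorem 3.1.** *In every family (1.1), for all $d\ge1$ and $n\ge2$,*
$$W=|z|^2+R_1+R_2,\qquad ER_1=0,\quad ER_1^2\le Cd/n,\quad E|R_2|\le Cd/n.\tag{3.1}$$
*If $\theta_*\in\Theta_j\subset\Theta_l$ and $q=d_l-d_j\ge1$, then*
$$P(|W_l-W_j-q|>t)\le\frac{Cq}{t^2}+\frac{Cd}{nt}\qquad(t>0),\tag{3.2}$$
$$P(|W_l-W_j-q|>t)\le\frac{Cn^2d}{t^2}\qquad(t\ge Cd/n).\tag{3.3}$$

In particular, $EW=d\{1+O(1/n)\}$, however large $d$ is. The theorem yields the following conditions on the penalty (the proofs of the next two results are in Appendix A.7).

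**Theorem 3.2.** *Under Assumption 1 and the UD framework, $\mathrm{IC}_m$ is consistent if both of the following hold.*

C1. *For all $j\in\mathcal J_-$, $\;2\delta_j+m(j)-m(j_*)\ge Cd$.*

C2. *For all $j\in\mathcal J_+\setminus\{j_*\}$,*
$$\frac{m(j)-m(j_*)-r_j}{\sqrt{r_j}+d/n}\to\infty .$$

*It is inconsistent if the ratio in C2 tends to $-\infty$ for some such $j$. It is also inconsistent if $\{m(j_*)-m(j)\}/(d+\mathrm{KL}_j)\to\infty$ for some $j\in\mathcal J_-$.*

**Corollary 3.1.** *Consider the UD framework with $r\to\infty$.*

(i) *Suppose that Assumption 1 holds and $\delta_j\ge Cd$ for all $j\in\mathcal J_-$. Then the AIC is consistent if $nr/d\to\infty$. When $r/d^{3/4}\to\infty$, the condition $nr/d\ge C$ suffices.*

(ii) *For all sequences with $n\ge3$ and $nr/d\le1/8$, there are families (1.1) with $\kappa=1$ and two candidate models, of dimensions $d_*=d-r$ and $d$, for which the AIC selects the larger model with probability tending to one.*

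Part (ii) shows that large gaps between the models do not by themselves make the AIC consistent. The parameters common to the models also matter. The next theorem shows that conditioning almost completely removes their effect (the proof is in Appendix A.8).

**Theorem 3.3.** *In any family (1.1), let $\theta_*\in\Theta_j$, $q_j\ge1$ and $0<\eta\le1$. If $n\ge C\eta^{-2}b$, then*
$$P(|D_j-q_j|>\eta q_j)\le\frac{C}{\eta^4q_j}.$$

**Corollary 3.2.** *Under Assumption 1 and the UD framework, suppose that $r\to\infty$ and $d-d_*\le Mr$ for a fixed $M$. Then $\mathrm{AIC}_{\rm cl}$ is consistent if both of the following hold.*

C3. *For all $j\in\mathcal J_-$, $\;\delta_j^{\rm c}-q_j\to\infty$.*

C4. *$n\ge CM^2b$.*

The proof is in Appendix A.11. In the example of Corollary 3.1(ii), we have $M=1$, $b=\log3$, and no underspecified model. There $\mathrm{AIC}_{\rm cl}$ is consistent with a bounded sample size, while the AIC fails for every $n$ between $3$ and $d/(8r)$.

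## 4. Multivariate linear models

Let $\boldsymbol Y$ be an $N\times p$ matrix with independent normal rows, mean $\boldsymbol X\Xi$ and row covariance matrix $\Sigma$. The nonstochastic $N\times k$ matrix $\boldsymbol X$ has rank $k\ge0$. The natural parameter is $(\Xi\Sigma^{-1},\Sigma^{-1})$, and $d=kp+p(p+1)/2$.

A candidate model may impose any affine constraints on this parameter. This covers deleting explanatory variables, graphical models with arbitrary graphs, equalities among entries of $\Sigma^{-1}$, and combinations of these. The quantities in Section 2 are computed from the likelihood of $\boldsymbol Y$.

Let $\boldsymbol S=N^{-1}(\boldsymbol X,\boldsymbol Y)'(\boldsymbol X,\boldsymbol Y)$, and let $\boldsymbol S_*$ be its true expectation. Let $\boldsymbol S_j$ be its expectation under the member of model $j$ that attains $\mathrm{KL}_j$. Put
$$\Gamma_j=\boldsymbol S_*^{-1/2}(\boldsymbol S_j-\boldsymbol S_*)\boldsymbol S_*^{-1/2},\qquad \gamma_j=\frac{\|\Gamma_j\|^2}{(1+\|\Gamma_j\|_{\rm op})^2}.$$

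**Theorem 4.1.** *Let $r\to\infty$. In (i) and (iii), suppose that Assumption 1 holds.*

(i) *Let $\delta_j\ge Cd$ for all $j\in\mathcal J_-$. The AIC is consistent if $Nr/\{(p+k)d\}\to\infty$. When $r/d^{3/4}\to\infty$, it suffices that this ratio be at least $C$.*

(ii) *If $k=0$, $p/N\to0$ and $Nr\le p^3/150$, there is a true model of codimension $r$ to which the AIC prefers the full model with probability tending to one.*

(iii) *Let $d-d_*\le Mr$ for a fixed $M$. Suppose that $N\gamma_j\to\infty$ and $N\gamma_j\ge100q_j$ for all $j\in\mathcal J_-$. Then $\mathrm{AIC}_{\rm cl}$ is consistent if $N\ge CM^2(p+k)$.*

The proof is in Appendix A.12.

Part (i) applies to dense graphs, decomposable or not. If $k=0$ and $r$ is proportional to $p^2$, it allows $p/N$ to converge to a small positive constant. By Theorem 3.2, the Bayesian information criterion, with $m(j)=d_j\log N$, is then inconsistent whenever some underspecified model has $d_*-d_j$ proportional to $d$ and $\mathrm{KL}_j=O(d)$.

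Part (ii) shows that the conclusion of [26] depends on the particular constraints studied there. With the same gap $r=p$, other constraints make the AIC fail even though $p/N\to0$.

Part (iii) restores consistency in the proportional regime for arbitrary affine constraints. Its signal condition covers the strong signals of [26]. In variable selection, $q_j\le kp$ and $\|\Gamma_j\|_{\rm op}\ge2\lambda_j/N$, where $\lambda_j$ is the largest eigenvalue of the noncentrality matrix. Hence $\lambda_j/N\to\infty$ gives $\liminf\gamma_j\ge1$, and the conditions hold for fixed $k$ and sufficiently small $p/N$.

## 5. Conclusion and discussion

For a bounded number of suitably separated models in the log-concave class, the critical sample size of the AIC has order $d/r$. When the codimension of the true model is comparable to $r$, conditioning reduces this to order at most $\log d$. It was suggested in [26] that correcting the AIC may help it to find the true model. Corollary 3.2 establishes such an effect throughout the class, with conditioning as the correction.

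Our constants are not explicit, so we do not recover the value $0.797$. For pure variable selection by the ordinary AIC, [26] is sharper than Theorem 4.1(i). We do not claim that the separation conditions are optimal, and we do not know whether the factor $b$ is necessary. Discrete families are not covered. Finally, $D_j$ usually has no closed form, and evaluating it requires integrating a log-concave function over an affine subspace.

## Appendix

### A.1. Normalization and known facts

After an affine change of the observations and the parameter, we may assume that $\theta_*=0$ and that $x=x_1$ is isotropic, meaning $Ex=0$ and $\mathrm{Cov}(x)=I$. The set $\Theta$ is open, because an integrable log-concave function decays exponentially. Marginals, conditional densities and convolutions of log-concave densities are log-concave [20]. We write $h$ for differential entropy, and $g$ for an independent standard normal vector.

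**F1** (Kannan–Lovász–Simonovits inequality; [6, Theorem 1.1], see also [5]). There is a universal $K\ge1$ such that $\mathrm{Var}\,\varphi(y)\le KE|\nabla\varphi(y)|^2$ for every isotropic log-concave $y$ and every locally Lipschitz, square integrable $\varphi$. In particular, $\mathrm{Var}(y'Ay)\le4K\|A\|^2$ for symmetric $A$.

**F2** (Stein kernel [8]). There is a matrix field $\tau$ such that, for every vector $v$ and every smooth Lipschitz $\varphi$,
$$E[(v'x)\varphi(x)]=E[(\tau(x)v)'\nabla\varphi(x)],\qquad E\tau(x)=I,\qquad E|(I-\tau(x))v|^2\le K|v|^2 .$$
Indeed, by F1 the first expectation is a linear functional of $\nabla\varphi$ with norm at most $\sqrt K|v|$. Take $\tau v$ to be its Riesz representative, and test with linear $\varphi$ to get $E\tau=I$.

**F3** ([14]). If $y$ has a log-concave density $p$ on $\mathbb R^a$, then $\mathrm{Var}\log p(y)\le a$.

**F4** (standard information inequalities; see, e.g., [12]). For probability measures $\mu$ and $\nu$,
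$$E_\nu\varphi-\log E_\mu e^\varphi\le\mathrm{KL}(\nu\|\mu).\tag{A.1}$$
Adding an independent vector increases $h$ and decreases $\mathcal I$. For independent $y_1,y_2,y_3$, data processing gives
$$h(y_1+y_2+y_3)-h(y_1+y_2)\le h(y_1+y_3)-h(y_1).\tag{A.2}$$
We also use the following three results.

- De Bruijn's identity: $\frac{d}{dt}h(y+\sqrt t g)=\frac12\mathrm{tr}\,\mathcal I(y+\sqrt tg)$.
- Stam's inequality: $h(y)\ge\frac a2\log\{2\pi ea/\mathrm{tr}\,\mathcal I(y)\}$ for $y\in\mathbb R^a$.
- The Shannon–Stam inequality: $h(\sum\sqrt{w_l}\,y_l)\ge\sum w_lh(y_l)$ for independent $y_l$ and nonnegative weights with sum one.

### A.2. The proof of Theorem 3.1

We use two lemmas, which are proved in the following subsections. Put $G(u)=n\psi(u/\sqrt n)$, so that $W=2\sup_u\{u'z-G(u)\}$.

**Lemma A.1.** *There are smooth functions $u(\cdot)$ and $R(\cdot)$ such that*
$$2\{u(z)'z-G(u(z))\}\ge|z|^2+2R(z),\qquad|ER(z)|\le Cd/n,\qquad \mathrm{Var}\,R(z)\le Cd/n.$$

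**Lemma A.2.** *For $n\ge2$, $\;h(s_n)-h(s_{n-1})\le d/(2n)+Cd/n^2$.*

We bound $W$ from above using the conditional law of one observation, a device familiar from [10]. Let $f^{(m)}$ be the density of $s_m$, and let
$$\iota=\log f^{(n-1)}(s_{n-1})-\log f^{(n)}(s_n).$$
Given $s_n$, the vector $x_n$ has mean $s_n/n$, and its law has density $e^\iota$ relative to $f$. Hence (A.1) gives $\theta's_n/n-\psi(\theta)\le E[\iota\mid s_n]$ for all $\theta$ simultaneously. Therefore
$$|z|^2+2R(z)\le W\le2nE[\iota\mid s_n].\tag{A.3}$$

Since $E\iota=h(s_n)-h(s_{n-1})$, the right side has mean at most $d+Cd/n$. The left side has mean at least $d-Cd/n$. Thus the nonnegative variable $W-|z|^2-2R$ has mean at most $Cd/n$. This proves (3.1) with $R_1=2(R-ER)$.

A model containing $\theta_*=0$ is itself a family (1.1), generated by the projection of $x$ on $\mathcal E_j$. Apply (3.1) to models $j$ and $l$ and subtract. The leading term is the squared norm of an isotropic log-concave vector in $\mathbb R^q$. It has mean $q$ and variance at most $4Kq$. The inequalities of Chebyshev and Markov now give (3.2).

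By F1 and F3, the two outer members of (A.3) have variances at most $Cd$ and $16n^2d$. Applying Chebyshev's inequality to them, for each of the two models, gives (3.3). ∎

### A.3. The proof of Lemma A.1

For $z\in\mathbb R^d$, define
$$R(z)=\max_u\{2z'u-G(u)-|u|^2/2\}-|z|^2 .$$
The function $G$ is nonnegative, convex and lower semicontinuous, and its domain is open. Hence the maximizer $u=u(z)$ exists, solves $u+\nabla G(u)=2z$, and is smooth in $z$. Direct substitution gives
$$2\{u'z-G(u)\}=|z|^2+2R(z)+|u-z|^2,$$
which proves the first assertion.

Let $H=\nabla^2G(u)$ and $B=(I+H)^{-1}$. The Jacobian of $u$ is $2B$, and
$$\nabla R=2(u-z),\qquad\nabla^2R=4B-2I.$$
In particular, $R$, $\nabla R$ and $\nabla^2R$ vanish at zero. We claim that, at every $z$,
$$\|\partial_v\nabla^2R\|\le C|v|/\sqrt n,\qquad\|\nabla^2\,\mathrm{tr}\nabla^2R\|\le C\sqrt d/n.\tag{A.4}$$

The matrix $H$ is the covariance matrix of the log-concave density $f_{u/\sqrt n}$. Let $y$ be a vector with this density, centered and multiplied by $H^{-1/2}$. For a vector $w$ and symmetric matrices $Q,\tilde Q$, put
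$$\mathsf T[w]=E[(w'y)yy'],\qquad\mathsf t(Q)=E[(y'Qy)y],$$
$$\mathsf F(Q,\tilde Q)=\mathrm{Cov}(y'Qy,y'\tilde Qy)-2\,\mathrm{tr}\,Q\tilde Q .$$
These express the third and fourth cumulants of $y$. By F1 and the Cauchy–Schwarz inequality,
$$\|\mathsf T[w]\|\le C|w|,\qquad|\mathsf t(Q)|\le C\|Q\|,\qquad|\mathsf F(Q,\tilde Q)|\le C\|Q\|\|\tilde Q\|.$$

Set $A=H^{1/2}B$ and $P=HB$. Both have operator norm at most one, whatever $H$ is. Since $\partial_vH=\nabla^3G[2Bv]$, we have
$$\partial_vB=-B(\partial_vH)B=-2n^{-1/2}A\,\mathsf T[Av]\,A.$$
This proves the first bound in (A.4). Next,
$$\partial_v^2B=2B(\partial_vH)B(\partial_vH)B-B\{\nabla^4G[2Bv,2Bv]+\nabla^3G[2(\partial_vB)v]\}B,$$
and therefore
$$\tfrac n4\,\partial_v^2\,\mathrm{tr}B=2\,\mathrm{tr}(A\mathsf T[Av]P\mathsf T[Av]A)-\mathsf F(A^2,Avv'A)+\mathsf t(A^2)'P\,\mathsf t(Avv'A).$$
The first term is a quadratic form bounded by $C|v|^2$, so its matrix has Hilbert–Schmidt norm at most $C\sqrt d$. The other two terms are linear in $vv'$. When $vv'$ is replaced by a symmetric $Q$, they are bounded by $C\|A^2\|\|Q\|\le C\sqrt d\,\|Q\|$. This proves (A.4).

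Now let $z=s_n/\sqrt n$, which is isotropic and log-concave. For smooth $\varphi$ with bounded Hessian, $\frac d{dt}E\varphi(tz)=\sum_a\mathrm{Cov}(z_a,\partial_a\varphi(tz))$. Hence F1 gives
$$|E\varphi(tz)-\varphi(0)|\le\sqrt{Kd}\,\sup\|\nabla^2\varphi\|\qquad(0\le t\le1).$$
Taking $\varphi=\partial_vR$ and $\varphi=\mathrm{tr}\nabla^2R$, we obtain
$$|E\nabla R(z)|\le C\sqrt{d/n},\qquad|E\,\mathrm{tr}\nabla^2R(tz)|\le Cd/n.$$
Also, (A.4) implies $E\|\nabla^2R(tz)\|^2\le CE|z|^2/n=Cd/n$. Two applications of F1 then give $\mathrm{Var}\,R(z)\le KE|\nabla R(z)|^2\le Cd/n$.

Finally, let $\bar\tau=n^{-1}\sum_i\tau(x_i)$, so that $E\|\bar\tau-I\|^2\le Kd/n$. By F2,
$$\frac d{dt}ER(tz)=tE\,\mathrm{tr}\nabla^2R(tz)+tE\,\mathrm{tr}\{(\bar\tau-I)\nabla^2R(tz)\}.$$
Both terms are at most $Cd/n$ in absolute value. Integration over $[0,1]$ completes the proof. ∎

### A.4. The proof of Lemma A.2

We need two tools. They belong to the theory of entropic and Fisher-information central limit theorems; see [8, 16], the recent high-dimensional bounds [13, 17, 28], and [27] for conditional versions. We prove the forms required here.

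**Lemma A.3.** *Let $y_0=w+\varepsilon g$ be independent of $x_1,\dots,x_m$, where $\varepsilon>0$ and $w$ is zero or log-concave. If $\|\mathcal I(y_0)\|_{\rm op}\le\kappa_0$, then*
$$\|\mathcal I(s_m+y_0)\|_{\rm op}\le m^{-1}+Cm^{-2}+C\kappa_0e^{-cm}.$$

**Lemma A.4.** *Let $\Delta(\varepsilon)=h(x+\varepsilon g)-h(x)$. Then $\Delta(\varepsilon)\le Cd\sqrt\varepsilon$ for $0<\varepsilon\le1/4$.*

We first recall an argument of [9]. If $y$ is a convex combination of copies of $x$, convexity of $-\log f$ gives $h(y)\le-E\log f(y)\le h(x)$. Thus, for a copy $x_0$ independent of $s_m$ and $a>0$,
$$h(x_0+as_m)\le h(x)+d\log(1+am).\tag{A.5}$$
This settles the case $n=2$.

Let $n\ge3$, $\varepsilon=n^{-4}$ and $y=s_{n-1}+\varepsilon g$. Write $y=y_1+y_2$ with independent parts, dividing the summands as evenly as possible and the normal variance equally. Let $\rho_1,\rho_2$ be the gradients of the negative log-densities of $y_1,y_2$. Lemma A.3 gives
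$$\|\mathcal I(y)\|_{\rm op}\le n^{-1}+Cn^{-2},\qquad\|\mathcal I(y_1)\|_{\rm op}+\|\mathcal I(y_2)\|_{\rm op}\le C/n.$$

For $0\le t\le1$, let $v_t=y+tx_n$ have density $e^{-V_t}$. Then $0\le\nabla^2V_t\le\varepsilon^{-2}I$. Put $\sigma_t^2=n-1+t^2+\varepsilon^2$ and $e_t(v)=\nabla V_t(v)-v/\sigma_t^2$. Integration by parts and $\mathcal I(v_t)\le\mathcal I(y)$ give
$$E\,\mathrm{div}\,e_t(v_t)=E|e_t(v_t)|^2=\mathrm{tr}\,\mathcal I(v_t)-d/\sigma_t^2\le Cd/n^2.\tag{A.6}$$

Let $\phi(a)=Ee_t(y+a)$. Integrating by parts once in $y_1$ and once in $y_2$, we find
$$\nabla^2\phi(a)=E[e_t(y+a)\otimes\rho_1(y_1)\otimes\rho_2(y_2)].$$
For a scalar $\xi$ and a vector $\zeta$, one has $|E\xi\zeta|^2\le\|E\zeta\zeta'\|_{\rm op}E\xi^2$. Apply this to each coordinate of $e_t$, with $\zeta=\rho_1\otimes\rho_2$, whose second moment matrix is $\mathcal I(y_1)\otimes\mathcal I(y_2)$. Together with (A.6), this yields
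$$E\|\nabla^2\phi(tx_n)\|^2\le Cd/n^4.$$
Let $\Phi$ be the Jacobian of $\phi$ at $tx_n$. By F2,
$$E[e_t(v_t)'x_n]=tE\,\mathrm{div}\,e_t(v_t)+tE\,\mathrm{tr}\{(\Phi-E\Phi)(\tau(x_n)-I)\}.$$
By F1, the last term is at most $(Cd/n^4)^{1/2}(Kd)^{1/2}$. Consequently,
$$E[\nabla V_t(v_t)'x_n]\le td/(n-1)+Cd/n^2.$$

For $t<\tilde t$, the inequality $h(v_{\tilde t})\le EV_t(v_{\tilde t})$ implies
$$h(v_{\tilde t})-h(v_t)\le(\tilde t-t)E[\nabla V_t(v_t)'x_n]+(\tilde t-t)^2d/(2\varepsilon^2).$$
Summing over increasingly fine partitions gives $h(v_1)-h(v_0)\le d/(2n)+Cd/n^2$. Finally, $h(s_n)\le h(v_1)$, while (A.2) and Lemma A.4 give $h(s_{n-1})\ge h(v_0)-Cd/n^2$. ∎

### A.5. The proof of Lemma A.3

Fix a unit vector $v$, and let $a=\lfloor m/(4K)\rfloor$. Define $\Pi_0=I$ and $\Pi_i=(I-\tau(x_i))\Pi_{i-1}$. Then $E|\Pi_iv|^2\le K^i$ and
$$v=\sum_{i=1}^a\tau(x_i)\Pi_{i-1}v+\Pi_av .$$

Let $y=s_m+y_0$, and let $\rho,\rho_0$ be the gradients of the negative log-densities of $y,y_0$. Insert the last display into $E[v'\nabla\varphi(y)]$, where $\varphi$ is smooth with compact support. In the $i$th term, apply F2 to $x_i$, which is independent of $\Pi_{i-1}$. In the final term, integrate by parts in $y_0$. It follows that
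$$v'\rho(y)=E\Big[\sum_{i=1}^a\xi_i+\xi_*\,\Big|\,y\Big],\qquad\xi_i=x_i'\Pi_{i-1}v,\quad\xi_*=\rho_0(y_0)'\Pi_av.$$
Here $E\xi_i^2\le K^{i-1}$ and $E\xi_*^2\le\kappa_0K^a$.

By exchangeability, the conditional expectation is unchanged if $\xi_i$ is replaced by the average of its $\binom mi$ versions built from increasing $i$-tuples of observations. The same holds for $\xi_*$, with $a$-tuples. Each version has mean zero in each of its arguments separately. Hence all the versions are mutually orthogonal, and
$$v'\mathcal I(y)v\le\sum_{i=1}^aK^{i-1}\binom mi^{-1}+\kappa_0K^a\binom ma^{-1}.$$
For $i<a$, the ratio of consecutive terms of $K^i/\binom mi$ is $K(i+1)/(m-i)\le1/3$. Thus the sum is at most $m^{-1}+Cm^{-2}$, and the last term is at most $\kappa_03^{-a}$. ∎

### A.6. The proof of Lemma A.4

The function $\Delta$ is nondecreasing. Moreover $\Delta(0+)=0$, by lower semicontinuity of the divergence from the standard normal law and convergence of second moments.

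Let $m\ge2$. By de Bruijn's identity, (A.2), and Lemma A.3 with $\kappa_0=1/t$,
$$h(s_m+g)-h(s_m)\le\frac12\int_{m^{-8}}^1\mathrm{tr}\,\mathcal I(s_m+\sqrt tg)\,dt+\Delta(m^{-4})\le\frac{Cd}m+\Delta(m^{-4}).$$
By (A.5) and (A.2),
$$\Delta(m^{-2})\le h(x_0+m^{-2}s_m+m^{-2}g)-h(x_0)\le\frac dm+h(s_m+g)-h(s_m).$$
Therefore $\Delta(m^{-2})\le Cd/m+\Delta(m^{-4})$. Iterating along $m,m^2,m^4,\dots$ gives $\Delta(m^{-2})\le Cd/m$. Monotonicity completes the proof. ∎

### A.7. The proofs of Theorem 3.2 and Corollary 3.1

For $j\in\mathcal J_+\setminus\{j_*\}$, (3.2) gives
$$\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)=m(j)-m(j_*)-r_j+O_p(\sqrt{r_j}+d/n).$$
This proves both assertions about overspecified models.

Let $j\in\mathcal J_-$ and $\theta\in\Theta_j$. Since $-2\log\int\sqrt{f_\theta f_0}=\psi(\theta)-2\psi(\theta/2)$, we have
$$\ell(\theta)=2\ell(\theta/2)-n\{\psi(\theta)-2\psi(\theta/2)\}\le W-\delta_j.$$
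Hence
$$\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)\ge2\delta_j-2W+m(j)-m(j_*).$$
By (3.2) and (3.3), $P(W>Cd)\le C\min\{d^{-1}+n^{-1},n^2/d\}\to0$. Thus C1 excludes model $j$.

For the last assertion of the theorem, choose $\theta\in\Theta_j$ with $n\psi(\theta)\le\mathrm{KL}_j+1$. Since $Ee^{\ell(\theta)}=1$, we have $E|\ell(\theta)|\le\mathrm{KL}_j+3$. Therefore
$$\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)\le W-2\ell(\theta)+m(j)-m(j_*)=O_p(d+\mathrm{KL}_j)+m(j)-m(j_*).$$
This proves Theorem 3.2, and with it the first statement of Corollary 3.1(i).

For the second statement, put $a=nr/d\ge C$ and use (3.2) and (3.3) with $t=r_j/2$. The probability of overfitting is at most
$$C/r+C\min\{1/a,\;a^2d^3/r^4\}\le C/r+C(d^3/r^4)^{1/3}\to0.$$

To prove (ii), return to unnormalized coordinates. Let the coordinates of $x$ be independent exponential variables with rates $\beta_1,\dots,\beta_d$, whose true values are one. A gamma variable with shape three has Fisher information one, so $\kappa=1$. Let $j_*$ be any model of codimension $r$ that contains the truth and lies in the hyperplane $\sum\beta_i=d$.

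Write $\bar x_i$ for the sample mean of coordinate $i$. Subtracting $nt(\sum\beta_i-d)$ from the log-likelihood and maximizing without constraints gives, for $t\ge0$,
$$W-W_{j_*}\ge\sum_{i=1}^d\xi_i,\qquad\xi_i=2n\{\log(1+t/\bar x_i)-t\}.$$
We have $E\bar x_i^{-1}=n/(n-1)$ and $E\bar x_i^{-2}=n^2/\{(n-1)(n-2)\}$. On $y\ge0$, the function $\log(1+y)$ is 1-Lipschitz and at least $y-y^2/2$. With $t=(n-2)/n^2$, it follows that
$$E\xi_i\ge\frac{n-2}{n(n-1)}\ge\frac1{2n},\qquad\mathrm{Var}\,\xi_i\le\frac{4(n-2)}{(n-1)^2}\le\frac4n.$$
Since $2r\le d/(4n)$, Chebyshev's inequality gives $P(W-W_{j_*}\le2r)\le64n/d\le8/r\to0$. ∎

### A.8. The proof of Theorem 3.3

Write $q=q_j$, and decompose $s_m=(T^{(m)},U^{(m)})$ along $\mathcal E_j$ and its orthogonal complement. Put $(T,U)=s_n$ and $\Lambda(\lambda\mid T)=\log E[e^{\lambda'U}\mid T]$. Then
$$D_j=2\sup_{\lambda\in\mathbb R^q}\{\lambda'U-\Lambda(\lambda\mid T)\}.$$
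Below, $p(\cdot\mid\cdot)$ denotes the true conditional density of the displayed variables. We use two further lemmas.

**Lemma A.5.** *If $m\ge Cb$, then $h(U^{(m)}\mid T^{(m)})\ge\frac q2\log(2\pi em)-Cq/m$.*

**Lemma A.6.** *If $(t,u)\in\mathbb R^a\times\mathbb R^q$ has a log-concave density, then $\mathrm{Var}\log p(u\mid t)\le Cq$, whatever $a$ is.*

*Upper bound.* Divide the sample into $L\ge2$ blocks whose sizes $m_l$ differ by at most one and are at least $Cb$. In this proof, $(T_l,U_l)$ denotes the sum of block $l$, and $\mathcal T=(T_1,\dots,T_L)$.

Fix the observed $s_n$. Let $\mu$ be the law of $(\mathcal T,U_1,\dots,U_L)$ given $T$. Define a second law $\nu$ in two steps:

1. Draw $\mathcal T$ from its law given $s_n$.
2. Given $\mathcal T$, draw the $U_l$ independently, each from its law given $(T_l,s_n)$.

Under $\nu$, each pair $(T_l,U_l)$ has its conditional law given $s_n$. Hence $E_\nu\sum U_l=U$.

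Under $\mu$, the $U_l$ are also independent given $\mathcal T$, with densities $p(U_l\mid T_l)$. The chain rule and Bayes' formula therefore give $\mathrm{KL}(\nu\|\mu)=E[\iota_0+\dots+\iota_L\mid s_n]$, where
$$\iota_0=\log\frac{p(U\mid\mathcal T)}{p(U\mid T)},\qquad\iota_l=\log\frac{p(U-U_l\mid T-T_l)}{p(U\mid T_l,T)}\quad(1\le l\le L).$$
Applying (A.1) to $\lambda'\sum U_l$, for every $\lambda$, we obtain
$$D_j\le2E[\iota_0+\dots+\iota_L\mid s_n].\tag{A.7}$$

Every conditional entropy of $U$ is at most $\frac q2\log(2\pi en)$. Apply the Shannon–Stam inequality conditionally on $\mathcal T$, with weights $m_l/n$, and then use Lemma A.5. This gives
$$E\iota_0=h(U\mid T)-h(U\mid\mathcal T)\le CqL/n.$$
Lemma A.5 also gives
$$E\iota_l\le\frac q2\log\frac n{n-m_l}+\frac{Cq}n\le\frac{qm_l}{2n}\Big(1+\frac CL\Big)+\frac{Cq}n.$$
Thus the right side of (A.7) has mean at most $q(1+C/L+CL/n)$.

Each conditional density above is that of a $q$-dimensional part of a log-concave vector given the remaining part. By Lemma A.6, the right side of (A.7) has variance at most $CL^2q$. Take $L=\lceil C/\eta\rceil$. The hypothesis $n\ge C\eta^{-2}b$ ensures the required block sizes and makes the mean at most $(1+\eta/2)q$. Therefore
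$$P\{D_j>(1+\eta)q\}\le C/(\eta^4q).$$

*Lower bound.* Apply Lemma A.1 to the $q$-dimensional family generated by $U^{(1)}$, with cumulant function $\psi_U$. With $z_U=U/\sqrt n$, it provides a function $\lambda(U)$ such that
$$2\{\lambda(U)'U-n\psi_U(\lambda(U))\}\ge|z_U|^2+2R(z_U).$$
Put
$$\iota=\log\frac{p(U\mid T)}{p(U)},\qquad\zeta=\Lambda(\lambda(U)\mid T)-n\psi_U(\lambda(U))-\iota.$$
For fixed $\lambda$, we have $Ee^{\Lambda(\lambda\mid T)}=e^{n\psi_U(\lambda)}$. Hence
$$Ee^\zeta\le\iint e^{\Lambda(\lambda(u)\mid t)-n\psi_U(\lambda(u))}p(t)p(u)\,dt\,du=1.$$
Moreover,
$$D_j\ge\{|z_U|^2+2R(z_U)-2\iota\}-2\zeta.$$
Lemma A.5 gives $E\iota\le Cq/n$. The expression in braces therefore has mean at least $q-Cq/n$. Its variance is at most $Cq$, by F1, F3 and Lemmas A.1 and A.6. Since $P(\zeta>t)\le e^{-t}$, we conclude that $P\{D_j<(1-\eta)q\}\le C/(\eta^2q)$. ∎

### A.9. The proof of Lemma A.5

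Let $\varepsilon=(dm)^{-2}$ and $y=s_m+\varepsilon g=(y_T,y_U)$. Apply Lemma A.3 with $y_0$ equal to the sum of $\varepsilon g$ and three of the observations. We may take
$$\kappa_0=\min\{\kappa,\varepsilon^{-2}\}\le m^4e^{4b}.$$
For $m\ge Cb$, this gives $\|\mathcal I(y)\|_{\rm op}\le m^{-1}+Cm^{-2}$.

The expected Fisher information of $y_U$ given $y_T$ is the corresponding $q\times q$ block of $\mathcal I(y)$. The inequalities of Stam and Jensen thus yield
$$h(y_U\mid y_T)\ge\frac q2\log(2\pi em)-\frac{Cq}m.$$
By (A.2),
$$h(U^{(m)}\mid T^{(m)})=h(s_m)-h(T^{(m)})\ge h(y)-\Delta(\varepsilon)-h(y_T)=h(y_U\mid y_T)-\Delta(\varepsilon).$$
Lemma A.4 gives $\Delta(\varepsilon)\le C/m$, which completes the proof. ∎

### A.10. The proof of Lemma A.6

Let the joint density be $e^{-V}$, and set $w=V(t,u)+\xi$, where $\xi$ is an independent standard exponential variable. Then $(t,u,w)$ has density $e^{-w}$ on the convex set $\{w>V(t,u)\}$. Define
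$$\phi(t,w)=\mathrm{vol}\{u:V(t,u)<w\}^{1/q}.$$
This function is concave on its support by the Brunn–Minkowski inequality. The density of $(t,w)$ is $\phi^qe^{-w}$, and $p(u\mid t,w)=\phi^{-q}$. Factoring $p(u,w\mid t)$ in two ways gives
$$\log p(u\mid t)=\xi+\log p(w\mid t)-q\log\phi(t,w).\tag{A.8}$$

Given $t$, the variable $w$ is log-concave, and F3 shows that its variance is at most $q+1$. Its entropy thus lies between $h(\xi)=1$ and $\frac12\log\{2\pi e(q+1)\}$. Using F3 in dimension one, we get $\mathrm{Var}\log p(w\mid t)\le Cq$.

By [20], the function $F(y)=\int_{\{\phi>y\}}e^{-w}\,dt\,dw$ is log-concave on $y>0$. Let
$$Z(\alpha)=\int\phi^\alpha e^{-w}\,dt\,dw=\alpha\int_0^\infty y^{\alpha-1}F(y)\,dy.$$
Borell's theorem [7] states that $\Gamma(\alpha)^{-1}\int_0^\infty y^{\alpha-1}F(y)\,dy$ is log-concave in $\alpha>0$ for an integrable log-concave $F$. Hence
$$\mathrm{Var}\log\phi=(\log Z)''(q)\le(\log\Gamma)''(q+1)\le1/q.$$
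Each term in (A.8) therefore has variance at most $Cq$. ∎

### A.11. The proof of Corollary 3.2

Apply Theorem 3.3 with $\eta=1/(3M)$. Since $r\le q_{j_*}\le Mr$, with probability tending to one
$$D_{j_*}\le q_{j_*}+r/3,\qquad D_j\ge q_j-r/3\quad(j\in\mathcal J_+).$$
The second inequality is trivial if $q_j\le r/3$, and follows from the theorem otherwise. Thus, for $j\in\mathcal J_+\setminus\{j_*\}$,
$$\mathrm{AIC}_{\rm cl}(j)-\mathrm{AIC}_{\rm cl}(j_*)\ge r_j-2r/3>0.$$

On the same event $D_{j_*}\le2q_{j_*}$. An underspecified model is therefore excluded as soon as
$$D_j>2q_j.\tag{A.9}$$
The true conditional density $p_*$ is an exponential tilt of $p_j$, so $D_j\ge2\log(p_*/p_j)$. By Markov's inequality and C3,
$$P(D_j\le2q_j)\le P\big(\sqrt{p_j/p_*}\ge e^{-q_j/2}\big)\le e^{(q_j-\delta_j^{\rm c})/2}\to0.\qquad∎$$

### A.12. The proof of Theorem 4.1

By an affine transformation of the sufficient statistic, we may assume $\boldsymbol X'\boldsymbol X=NI_k$, $\Xi_*=0$ and $\Sigma_*=I_p$.

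For real $\nu\ge p+k+1$, let $B$ be a $k\times p$ matrix of independent $N(0,\nu)$ entries. Let $A\sim W_p(\nu-k,I_p)$ be an independent Wishart matrix, and put $Q=A+B'B/\nu$. The density of $(B,Q)$ is proportional to $e^{-V}$ on the set where $Q-B'B/\nu$ is positive definite, with
$$V=\frac12\mathrm{tr}\,Q-\frac{\nu-k-p-1}2\log\det\begin{pmatrix}\nu I_k&B\\B'&Q\end{pmatrix}.$$
This density is log-concave. Its Laplace transform is
$$E\exp\{\mathrm{tr}\,F'B-\tfrac12\mathrm{tr}(\Omega-I)Q\}=\big[(\det\Omega)^{-1/2}\exp\{\tfrac12\mathrm{tr}\,F\Omega^{-1}F'\}\big]^\nu.$$
Hence $(\boldsymbol X'\boldsymbol Y,\boldsymbol Y'\boldsymbol Y)$ is distributed as the sum of $n$ independent copies with $\nu=N/n$, and the two log-likelihoods agree. We take $n=\lfloor N/\{4(p+k+1)\}\rfloor$. Part (i) now follows from Corollary 3.1.

*Part (ii).* Let $j_*$ be any model of codimension $r$ that contains $\Sigma=I_p$ and lies in $\{\mathrm{tr}\,\Sigma^{-1}=p\}$. As in Appendix A.7, for $t\ge0$,
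$$W-W_{j_*}\ge N\{\log\det(I+t\boldsymbol S^{-1})-tp\}\ge N\{t(\mathrm{tr}\,\boldsymbol S^{-1}-p)-\tfrac12t^2\,\mathrm{tr}\,\boldsymbol S^{-2}\}.$$
With probability tending to one, the eigenvalues of $\boldsymbol S$ lie in $[1/2,2]$ [11]. Wishart moments give $\mathrm{tr}(I-\boldsymbol S)=O_p(\sqrt{p/N})$ and $\|\boldsymbol S-I\|^2=(p^2/N)\{1+o_p(1)\}$. Since $p^3/N\to\infty$,
$$\mathrm{tr}\,\boldsymbol S^{-1}-p=\mathrm{tr}(I-\boldsymbol S)+\mathrm{tr}\{(\boldsymbol S-I)^2\boldsymbol S^{-1}\}\ge\frac{p^2}{3N}$$
with probability tending to one. Taking $t=p/(12N)$ gives $W-W_{j_*}\ge p^3/(72N)>2r$.

*Part (iii).* We first bound $\kappa$. Let $\nu\ge4(p+k+1)$ and $a=\nu-k-p$, so that $a-3\ge\nu/2$. The inverse Wishart moments [25] are $EA^{-1}=I/(a-1)$ and, for symmetric $F$,
$$E\,\mathrm{tr}(A^{-1}FA^{-1}F)=\frac{(a-1)\|F\|^2+(\mathrm{tr}F)^2}{a(a-1)(a-3)}.$$
The second derivative of $V$ in a direction $(\dot B,\dot Q)$ is
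$$\frac{a-1}2\Big\{\mathrm{tr}(A^{-1}\dot AA^{-1}\dot A)+\frac2\nu\mathrm{tr}(A^{-1}\dot B'\dot B)\Big\},\qquad\dot A=\dot Q-\frac{\dot B'B+B'\dot B}\nu.$$
Here $\dot A$ is independent of $A$, and $E\|\dot A\|^2\le\|\dot Q\|^2+4p\|\dot B\|^2/\nu$. The density vanishes at the boundary to order $(a-1)/2>2$, so the Fisher information equals the expected Hessian of $V$. With respect to the norm $(\|\dot B\|^2+\|\dot Q\|^2)^{1/2}$, we obtain
$$\mathcal I(B,Q)\le(3/\nu)I,\qquad\mathrm{Cov}(B,Q)\le2\nu I.\tag{A.10}$$
Thus $\kappa\le6$, and C4 holds. By Appendix A.11, it remains to verify (A.9) for $j\in\mathcal J_-$.

The infimum $\mathrm{KL}_j$ is attained, because $\psi$ is lower semicontinuous and coercive. By the first-order condition, translating $\boldsymbol S$ along $\Gamma=\Gamma_j=\boldsymbol S_j-I$ does not change $T_j$. The log-likelihood ratio of this minimizer to the truth is, up to a constant,
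$$\mathcal L(\boldsymbol S)=\tfrac N2\mathrm{tr}\{(I-\boldsymbol S_j^{-1})\boldsymbol S\}.$$
Hence $p_j/p_*=e^{\mathcal L}/E[e^{\mathcal L}\mid T_j]$. Put $\varepsilon=1/\{20(1+\|\Gamma\|_{\rm op})\}$. Then
$$\varepsilon\mathcal L(\Gamma)=\tfrac{\varepsilon N}2\mathrm{tr}\{\Gamma^2(I+\Gamma)^{-1}\}\ge\frac{N\gamma_j}{40},\qquad N\varepsilon^2\|\Gamma\|^2=\frac{N\gamma_j}{400}.$$

Regard $V$, with $\nu=N$, as a function of $\boldsymbol S$. Since $N\ge C(p+k)$ and $N\to\infty$, we have $\boldsymbol S\ge I/2$ with probability tending to one [11]. On this event, Taylor's formula gives
$$V(\boldsymbol S+\varepsilon\Gamma)-V(\boldsymbol S)\le\varepsilon\,\partial_\Gamma V(\boldsymbol S)+4N\varepsilon^2\|\Gamma\|^2.$$
The linear term has mean zero, and its variance is at most $3N\varepsilon^2\|\Gamma\|^2$ by (A.10). Since $N\gamma_j\to\infty$, the event
$$\mathcal A=\{V(\boldsymbol S+\varepsilon\Gamma)-V(\boldsymbol S)\le N\gamma_j/80\}$$
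has probability tending to one.

Translating the variable of integration by $\varepsilon\Gamma$ within a level set of $T_j$ gives
$$E[e^{\mathcal L}\mid T_j]\ge e^{N\gamma_j/80}E[e^{\mathcal L}1_{\mathcal A}\mid T_j].$$
Therefore $E[1_{\mathcal A}\,p_j/p_*]\le e^{-N\gamma_j/80}$. By Markov's inequality, with probability tending to one,
$$D_j\ge2\log(p_*/p_j)>N\gamma_j/50\ge2q_j.\qquad∎$$
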